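# The GSEMO Has No Constant Polynomial-Time Approximation Guarantee for Size-Constrained Monotone k-Submodular Maximization with k ≥ 2

Claude

*Autonomous unpublished manuscript*

***Abstract*—The greedy algorithm achieves ratio 1/2 for maximizing a monotone $k$-submodular function under a size budget $b$. The known evolutionary guarantee of 1/2 uses a greedy local search embedded in the multi-objective evolutionary algorithm GSEMO. We prove that this local search cannot be dropped. For every $k\ge2$ and all large $b$, we give an instance with $b^9$ items on which the GSEMO, started from the empty solution, with high probability stays at ratio $O(\log\log b/\sqrt{\log b})$ for $2^{b^{1/4}}$ iterations. On every instance it reaches ratio $\Omega(\log\log b/\log b)$ in expected polynomial time, and this is tight for $k\ge b^{19}$. When $k$ is a large enough polynomial, the tight upper bound extends to a class of elitist algorithms that allows crossover and includes NSGA-II with a suitable population size. The single-objective counterpart has ratio $\Theta(1/\log b)$ for $k\ge b^3$.**

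***Index Terms*—$k$-submodular optimization, multi-objective evolutionary algorithms, Pareto optimization, approximation ratio, running time analysis.**

## I. Introduction

Many selection tasks ask both which items to take and which of $k$ labels to give each of them. Examples are placing sensors of $k$ types and seeding a network with $k$ topics. Their objectives are monotone and $k$-submodular. When at most $b$ items may be taken, the greedy algorithm achieves ratio 1/2 [1]. This is asymptotically optimal in $k$, since even without a constraint the value-oracle threshold is $k/(2k-1)$ [2], [3].

Pareto optimization treats the size as a second objective and applies a multi-objective evolutionary algorithm (MOEA). With the simple MOEA called GSEMO, it matches the greedy guarantee for monotone submodular set functions [4] and for approximately submodular ones [5]. It also matches the best known guarantees over multisets and sequences; see [6] and the references there. These results support the view that mutation and domination can replace a problem-specific greedy rule.

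The $k$-submodular case has been an exception. Qian, Shi, Tang and Zhou [7] obtained ratio 1/2 with MOMS, which adds a randomized greedy local search to the GSEMO. Their proof applies that local search to the empty solution, so it gives no guarantee for the evolutionary part. They also compared the bi-objective and single-objective formulations experimentally, with the local search removed, and proposed studying stronger MOEAs such as NSGA-II. To our knowledge, no approximation bound in either direction was known for these algorithms without local search.

We show that evolution alone can be worse than the greedy algorithm by an unbounded factor. All algorithms start from the empty solution, and the results are as follows.

- For **every $k\ge2$**, the GSEMO can stay at ratio $O(\log\log b/\sqrt{\log b})$ for $2^{b^{1/4}}$ iterations on an instance with $b^9$ items (Theorem 5).
- The GSEMO always reaches ratio $\Omega(\log\log b/\log b)$ in expected polynomial time (Theorem 1). This is **tight** for $k\ge b^{19}$ (Theorem 3).
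- For a large enough polynomial $k$, the same tight upper bound holds for the elitist MOEAs of Definition 3. These include variants with crossover and NSGA-II with a suitable population size (Theorem 3).
- The single-objective (1+1)-EA has ratio $\Theta(1/\log b)$ for $k\ge b^3$ (Theorems 2 and 4). With many labels, the second objective therefore gains exactly a factor $\Theta(\log\log b)$.

The main difficulty is the case of small $k$. For $k=2$, mutation proposes a good label as often as a bad one, yet the population must be led to the bad labels almost everywhere. We use the fact that lineages compete, so that rare large gains outrun frequent small ones. This effect is known in biology as clonal interference [8], and our estimate of it is a version of the square-root law in Hammersley's process [9]. The instances also use functions of the numbers of right and wrong labels, as in [2], [3], and a snake-in-the-box code [10], as in long path problems [11].

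Sections II and III define the problem and the algorithms. Section IV proves the guarantees, and Section V constructs and analyzes the hard instances. Sections VI and VII discuss the scope of the results and conclude.

## II. The k-Submodular Problem with a Size Constraint

A solution is a vector $x\in\{0,1,\dots,k\}^n$. Item $v$ is *selected*, with label $x_v$, if $x_v\ne0$. The selected items form $\mathrm{supp}(x)$, and $|x|=|\mathrm{supp}(x)|$ is the size of $x$. We write $x\sqsubseteq y$ if $y$ agrees with $x$ on $\mathrm{supp}(x)$, and $x-v$ for $x$ with $v$ unselected. For an unselected $v$, $\Delta_{v,i}f(x)$ is the gain from giving $v$ the label $i$.

We use the characterization of Ward and Živný [12] as the definition.

**Definition 1** (Monotone $k$-Submodular)**.** *A function $f$ is monotone and $k$-submodular if $\Delta_{v,i}f(x)\ge\Delta_{v,i}f(y)\ge0$ for all $x\sqsubseteq y$, $v\notin\mathrm{supp}(y)$ and $i\in[k]$.*

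**Definition 2** (The Problem)**.** *Given such an $f$ with $f(\mathbf 0)=0$ and a budget $b\in[n]$, maximize $f(x)$ subject to $|x|\le b$.*

An optimal solution is denoted by $o$, and $OPT=f(o)$, which we assume is positive. Asymptotic notation refers to $b\to\infty$ and is uniform in $k$.

## III. The Evolutionary Algorithms

To *flip* a position is to replace its value by one of the other $k$ values, chosen uniformly and independently. *Mutation* flips each position independently with probability $1/n$. A solution $x$ *weakly dominates* $y$ if $f(x)\ge f(y)$ and $|x|\le|y|$. It *dominates* $y$ if, in addition, one of the inequalities is strict.

**Algorithm 1** GSEMO, with a cutoff $B$ satisfying $b\le B\le 2b-1$

1. Set $P=\{\mathbf 0\}$.
2. In each iteration, mutate a uniformly random member of $P$ to obtain $y$.
3. If $|y|\le B$ and no member of $P$ dominates $y$, remove the members that $y$ weakly dominates and insert $y$.
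4. On termination, output the best member of size at most $b$.

For $B=2b-1$, this is MOMS [7] without its local search. The population has at most one member of each size, so $|P|\le2b$.

The single-objective counterpart is the *(1+1)-EA*. It starts from $x=\mathbf 0$ and replaces $x$ by its mutant $y$ whenever $|y|\le b$ and $f(y)\ge f(x)$.

One of our lower bounds applies to a wider class of algorithms.

**Definition 3** ($N$-Elitist MOEA)**.** *Let $N\ge n$. The algorithm starts from copies of $\mathbf 0$, keeps at most $N$ solutions, and creates at most $N$ offspring per generation. It selects the next population from the parents and offspring, subject to three conditions.*

1. *Each position of an offspring first receives the value 0 or its value in some parent. Then some positions are flipped. These choices may follow any rule, but are made before the flipped values are drawn.*
2. *For each non-dominated parent $x$ and each set of at most two positions, with probability at least $1/N$ given the past, some offspring arises from $x$ by flipping exactly these positions.*
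3. *Every parent and offspring is weakly dominated by a survivor. Either dominated solutions never survive, or the population size is fixed and a dominated solution survives only if all non-dominated ones do.*

For $n=b$, the GSEMO is $8b^3$-elitist. Condition 1 also allows uniform or one-point crossover and heavy-tailed mutation.

NSGA-II [13] is $O(\mu n^2)$-elitist if it has population size $\mu\ge4(n+1)$, selects parents uniformly, uses the mutation above, and skips crossover with constant probability. Condition 3 holds by the standard argument of [14]: the first front has at most $n+1$ objective vectors, and each has between one and four copies with positive crowding distance.

## IV. Theoretical Analysis: General Cases

The usual analysis of the GSEMO adds optimal items to a member of the population. This fails here, because the member may already hold those items with other labels. We pass the blocked items to a much smaller member and repeat.

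**Theorem 1.** *On every instance, the GSEMO finds a feasible solution of value $\Omega(\log\log b/\log b)\cdot OPT$ within $O(kb^3n)$ expected iterations.*

*Proof.* Let $F(s)$ be the best value of a member of size at most $s$, attained by $x^s$. No $F(s)$ ever decreases. Put $D(s)=F(s+1)-F(s)$ and $\varepsilon=OPT/(2b)$.

Suppose that $\Delta_{v,i}f(x^s)>D(s)+\varepsilon$ for some $s<b$, $v$ and $i$. Then the next iteration raises $\sum_{s\le b}F(s)$ by more than $\varepsilon$ with probability at least $1/(2ebnk)$. The sum is at most $b\cdot OPT$. Hence, after at most $4ekb^3n$ expected iterations,
$$\Delta_{v,i}f(x^s)\le D(s)+\varepsilon\qquad\text{for all } s<b,\ v\notin\mathrm{supp}(x^s),\ i\in[k].\tag{1}$$

Let $\lambda=\lceil\sqrt{\log_2b}\rceil+1$, and let $p$ be the largest integer with $2\lambda^{p-1}-1\le b$. For $0\le j<p$, choose $s_j$ to minimize $D$ on $\{\lambda^j-1,\dots,2\lambda^j-2\}$. These ranges are disjoint, so $\sum_j\lambda^jD(s_j)\le F(b)$.

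Set $O_p=\mathrm{supp}(o)$. For $j=p-1,\dots,0$, set $O_j=O_{j+1}\cap\mathrm{supp}(x^{s_j})$ and $Q_j=O_{j+1}\setminus O_j$. Since $s_0=0$, the sets $Q_j$ partition $\mathrm{supp}(o)$. Also $|Q_j|\le|O_{j+1}|\le2\lambda^{j+1}$.

The set $Q_j$ avoids $\mathrm{supp}(x^{s_j})$. By Definition 1 and (1), the restriction of $o$ to $Q_j$ therefore has value at most $F(b)+|Q_j|(D(s_j)+\varepsilon)$. The value of $o$ is at most the sum of the values of these restrictions, so
$$OPT\le pF(b)+2\lambda F(b)+OPT/2 .$$
Finally, $p+2\lambda=O(\log b/\log\log b)$. □

For the (1+1)-EA, we compare the current solution with random mixtures of itself and $o$.

**Theorem 2.** *On every instance, the (1+1)-EA finds a solution of value $\Omega(1/\log b)\cdot OPT$ within $O(k^2bn^2)$ expected iterations.*

*Proof.* Let $\varepsilon=OPT/(4b)$. There are at most $4b$ improvements of at least $\varepsilon$, and a given one- or two-position change has probability at least $1/(en^2k^2)$. So within the stated time we reach an $x$ that no feasible change of this kind improves by $\varepsilon$.

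Consider $v\in\mathrm{supp}(o)$. If $v\in\mathrm{supp}(x)$, compare $x$ with the result of relabeling $v$. Otherwise, compare $x$ with the result of adding $v$; if $|x|=b$, also remove an item of $\mathrm{supp}(x)\setminus\mathrm{supp}(o)$, using a different item for each $v$. Summing these comparisons gives
$$\sum_{v\in\mathrm{supp}(o)}\Delta_{v,o_v}f(x-v)\le\sum_{v\in\mathrm{supp}(x)}\bigl(f(x)-f(x-v)\bigr)+b\varepsilon\le f(x)+OPT/4.\tag{2}$$

Let $\Psi(p,p')=\mathbb E f(z)$, where each $z_v$ independently equals $x_v$ with probability $p$, $o_v$ with probability $p'$, and 0 otherwise. This is a restriction of the multilinear extension of $f$, so it is non-decreasing and concave in each argument [15]. Put $\psi(p)=(\Psi(1-p,p)-\Psi(1-p,0))/p$, so that $\psi(1)=OPT$. For $p\le1/2$,
$$\psi(2p)\le\frac{\Psi(1-2p,p)-\Psi(1-2p,0)}{p}\le\psi(p)+\frac{\Psi(1-p,0)-\Psi(1-2p,0)}{p}\le\psi(p)+2f(x).$$

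Take $p=2^{-h}$ with $h=\lceil\log_2(4b^2)\rceil$. By concavity, $\psi(p)\le\sum_{v\in\mathrm{supp}(o)}\mathbb E\,\Delta_{v,o_v}f(z-v)$, where $z$ keeps each item of $x$ with probability $1-p$. We have $z=x$ with probability at least $1-bp$, and every marginal gain is at most $OPT$. Thus (2) gives $\psi(p)\le f(x)+OPT/2$, and so $OPT\le(4h+2)f(x)$. □

## V. Theoretical Analysis: Special Cases

### A. A Family of Hard Instances

The items form *levels* of geometrically growing sizes. On a level, label 1 is the *true label* and all other labels are *decoys*. A small *switch* holds an address. It hides the value of the true labels near that address while decoys move in, and it advances once they have done so. A level left behind is full of decoys, and restoring only a few true labels there loses value.

We use two parameter settings, with $b$ sufficiently large.

- **Setting I** ($k\ge2$). Let $L=\lfloor\sqrt{\ln b}/10\rfloor$, $\gamma=4^{-L}$, $\Sigma=\{0,1\}$ and $q=2\lceil\log_2(L+2)\rceil$. Let $w_0,w_1,\dots$ be a Gray code on $q/2$ bits, and put $c_\sigma=(w_{\lceil\sigma/2\rceil},w_{\lfloor\sigma/2\rfloor})$.
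- **Setting II** ($k>L$). Let $L=\lfloor\ln b/(100\ln\ln b)\rfloor$, $\gamma=L^{-2}$, $\Sigma=\{0,\dots,L\}$, $q=1$ and $c_\sigma=\sigma-1$.

In both settings, $c_1,\dots,c_{L+1}\in\Sigma^q$ are distinct, and consecutive words differ in exactly one position. In Setting I, non-consecutive words differ in at least two positions. Put
$$\delta=2^{-L},\qquad\theta(d)=\ln\Bigl(1+\frac{1-d}{\delta}\Bigr),\qquad\Lambda=\theta(0),\qquad\beta=2\gamma-\gamma^2,$$
$$m_j=\lceil b^{1/3}\rceil\gamma^{-11j},\qquad n_0=q+\sum_{j=1}^Lm_j,\qquad\Gamma=20qL,\qquad g_0=\Gamma-q-1.$$
For large $b$ we have $q\le L$, $L/2\le\Lambda\le L$, $\gamma L\le1/16$ and $n_0=O(b^{2/3})$. Both $\gamma$ and $\delta$ tend to 0 and are $b^{-o(1)}$.

**Example 1.** *There are $q$ switch items and levels $V_1,\dots,V_L$ with $|V_j|=m_j$. All other items are spare. Let $a_j$ and $d_j$ be the fractions of $V_j$ with true labels and with decoys, and put $u_j=1-d_j$.*

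*A switch item with label $i$ shows the symbol $i\bmod|\Sigma|$. The switch is complete if all its items are selected. A solution is valid, with address $\sigma$, if its switch shows $c_\sigma$. Define the modular function*
$$\ell(x)=20L\cdot\#\{\text{selected switch items}\}-\#\{\text{selected switch items disagreeing with }c_1\}+\sum_j(\Lambda a_j+2d_j).$$
*Let $g(x)=\ell(x)$ if the switch is incomplete, and $g(x)=\ell(x)-10L$ if it is complete but $x$ is not valid. At address $\sigma$, let*
$$g(x)=g_0+\beta(\sigma-1)+\sum_{j=1}^Lh_{\sigma,j},\qquad
h_{\sigma,j}=\begin{cases}a_j\theta(d_j)-2u_j,&j\le\sigma-2,\\-u_j,&j=\sigma-1,\\ \gamma d_j,&j=\sigma,\\0,&j=\sigma+1,\\ \Lambda a_j,&j\ge\sigma+2.\end{cases}$$

**Lemma 1.** *The function $g$ is monotone and $k$-submodular, $g(\mathbf 0)=0$, and $OPT\ge L^2/2$. If the switch is complete, then $0\le\ell-g\le10L$. Every switch item has marginal gain at least 1.*

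*Proof.* On the triangle $a,d\ge0$, $a+d\le1$, the function $a\theta(d)+2d$ has partial derivatives
$$\theta(d)\in[0,\Lambda]\qquad\text{and}\qquad2-\frac{a}{\delta+1-d}\in[1,2].\tag{3}$$
Both are non-increasing in $a$ and $d$. So every $h_{\sigma,j}$ has non-increasing partial derivatives, lying in $[0,\Lambda]$ and $[0,2]$ respectively. The marginal gain of a level item is therefore nonnegative. It cannot increase when level items are added or when the switch is completed.

Let $\rho=\ell-g$ for a complete switch. By the same derivative bounds, $\rho$ is non-decreasing in the level items. At address $\sigma$, $\rho$ is a number in $[0,q+1]$ plus the nonnegative terms $\Lambda a_j+2d_j-h_{\sigma,j}$. The three terms with $|j-\sigma|\le1$ are at most $L+1$ each. The others are at most 3, because $a_j(\Lambda-\theta(d_j))\le u_j\ln(1/u_j)\le1$. Hence $0\le\rho\le10L$.

The marginal gain of a switch item is its gain in $\ell$, minus $\rho$ if it completes the switch. It is therefore non-increasing and at least $10L-1$. Spare items have gain 0. Finally, giving every level item the true label is feasible and has value $L\Lambda$. □

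We next identify the set in which the population will stay.

**Definition 4** (Safe)**.** *A solution with address $\sigma$ is safe if $a_j\le\delta$ for all $j\le\sigma-2$ and $\sum_{j\ge\sigma+2}a_j\le\gamma^2$. A non-valid solution is safe if $\sum_ja_j\le\gamma^2$. Let $W(t)$ be the maximum of $g$ over safe solutions of size at most $t$. A safe solution of size at most $t$ attaining this maximum is a $t$-maximizer.*

Put $r=\lceil b^{1/4}\rceil$. Every solution with at most $r$ true labels is safe, since $r/m_1\le\min\{\delta,\gamma^2\}$. Also,
$$x\text{ non-valid and }\textstyle\sum_ja_j\le6\quad\Longrightarrow\quad g(x)\le\Gamma-10L+6L+2L\le g_0-1.\tag{4}$$
If $a_j\le\delta$, then $a_j\theta(d_j)\le u_j$. So a safe solution with address $\sigma$ satisfies
$$g(x)\le\hat g(x):=g_0+\beta(\sigma-1)-\sum_{j<\sigma}u_j+\gamma d_\sigma+\Lambda\sum_{j\ge\sigma+2}a_j,\tag{5}$$
where $d_{L+1}=0$. Equality holds if $u_j=0$ for all $j\le\sigma-2$. By (4) and (5), every safe solution has $g\le\Gamma$.

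**Lemma 2.** *No maximizer contains a true label. The function $W$ is strictly increasing on $\{0,\dots,n_0\}$ and constant afterwards. For $t<n_0$, every $t$-maximizer has size $t$ and becomes a $(t+1)$-maximizer by selecting one more item, with any decoy or any label showing a prescribed symbol. This may have to be preceded by a change of one switch symbol that preserves $g$.*

*Proof.* For $t<q$, the levels contribute at most $2L+1$ to a safe solution. So the maximizers consist of $t$ switch items agreeing with $c_1$.

Let $t\ge q$. Address 1 alone has value $g_0$, so maximizers are valid by (4). We determine the maximizers of $\hat g$ among valid safe solutions of size at most $t$. Let $x$ be one, with address $\sigma$. In the absence of true labels, advancing from an address $\sigma\le L$ changes $\hat g$ by
$$\beta-u_\sigma-\gamma d_\sigma+\gamma d_{\sigma+1}=(1-\gamma)(\gamma-u_\sigma)+\gamma d_{\sigma+1}.\tag{6}$$

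Suppose $x$ has $z\ge1$ true labels, and delete them all. This loses at most $\min\{\Lambda\gamma^2,\Lambda z/m_{\sigma+2}\}$. In each of the following cases we regain strictly more.

- If $\sigma=L+1$, nothing was lost, and a decoy on a freed item has positive gain.
- If $\sigma\le L$ and $V_\sigma$ now has $z$ free items, decoys on them gain $\gamma z/m_\sigma$.
- Otherwise, fill $V_\sigma$ with decoys and advance. By (6), this gains at least $(1-\gamma)\gamma$.

The result is safe and has size at most $t$, a contradiction. So $x$ has no true label.

A decoy in level $1,\dots,\sigma-1,\sigma$ is worth $1/m_1>\dots>1/m_{\sigma-1}>\gamma/m_\sigma$ respectively, and every other non-switch item is worth 0. If $\sigma\le L$, then $V_\sigma$ is not full, by (6). Hence for $t<n_0$, the solution $x$ has size $t$ and fills the levels in order.

Let $j$ be the first level that is not full. By (6), the best address is $j$ if $u_j>\gamma$, and $j+1$ if $u_j<\gamma$. Both are best if $u_j=\gamma$. For $t\ge n_0$, all levels are full and the address is $L+1$. All these solutions have $g=\hat g$, so they are exactly the maximizers of $g$.

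The claims follow from this description. Since $\gamma m_j$ is an integer, the address needs to change only at the tie $u_j=\gamma$. □

### B. Many Labels

When $k$ is large, an elitist algorithm finds all the maximizers before it first draws a true label. It then cannot leave them.

**Theorem 3.** *Let $b$ be sufficiently large, $N\ge n=b$ and $k\ge N^6$, and let $f=g$ in Setting II. For every $N$-elitist MOEA, with probability $1-o(1)$, every member during the first $2^{b^{1/4}}$ generations has value $O(\log\log b/\log b)\cdot OPT$. In particular, this holds for the GSEMO when $k\ge b^{19}$.*

*Proof.* Call a solution *final* if it is a $t$-maximizer of size $t$ for some $t\le n_0$. Until a true label is drawn, all solutions are safe. During this time a final member is non-dominated, and by Condition 3 its objective vector is never lost.

The empty solution is final. By Lemma 2 and Condition 2, a final member of size $t<n_0$ produces one of size $t+1$ with probability at least $1/(4(L+1)N)$ per generation. Once all sizes up to $n_0$ are present, every other safe solution is dominated.

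If dominated solutions can survive, Condition 3 shows that the number of final members then does not decrease. It grows by cloning with probability at least $1/N$ per generation, until they fill the population.

Thus, within $4(L+1)Nn_0+N^2\le2N^2$ expected generations, either a true label is drawn or the population consists of final solutions of all sizes up to $n_0$. By Markov's inequality, $N^3$ generations suffice with probability at least $1-2/N$. They contain at most $N^5$ flips, so they draw a true label with probability at most $N^5/k\le1/N$.

Afterwards, an offspring has more than $r$ true labels with probability at most $(n/k)^{r+1}\le N^{-5(r+1)}$. Otherwise it is safe, so it is either final or dominated, and dominated offspring are discarded. A union bound over $2^r$ generations shows that all members stay safe with probability $1-o(1)$. Their ratio is at most $\Gamma/OPT\le40/L$. □

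A single level is enough to trap the (1+1)-EA.

**Theorem 4.** *For large $b$ and $k\ge b^3$, there is an instance with $n=b$ on which, with probability $1-o(1)$, the (1+1)-EA has value at most $(4/\ln b)\cdot OPT$ during the first $2^{\sqrt b}$ iterations.*

*Proof.* Let all items form one level, and let $f=a\theta(d)+2d$ with $\delta=b^{-1/2}$. By (3), $f$ is monotone and $k$-submodular, and $OPT\ge\theta(0)\ge(\ln b)/2$.

The first $b^2$ iterations draw a true label with probability at most $b^2/k\le1/b$. Without true labels, $f=2d$. A single flip increases $d$ with probability at least $(1-d)/(2e)$, so $d=1$ is reached in $O(b\log b)$ expected iterations.

From then on, a mutation with at most $\sqrt b$ flips has $a\le\delta$ and hence $f\le1+d$. It is accepted only if $d=1$. More flips occur with probability at most $1/\lfloor\sqrt b\rfloor!$ per iteration, and a union bound finishes the proof. □

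### C. Any Number of Labels

For small $k$, true labels are drawn constantly. We add a small bonus for size, which keeps a member of every size in the population and spreads each improvement to the larger sizes. At size $s$ and suitably scaled time $\tau\le1$, no member can then hold much more than $\sqrt{m_js\tau}$ items of level $j$. The levels are therefore reached one after another, and the switch has time to hide each one first.

**Theorem 5.** *Let $k\ge2$, let $b$ be sufficiently large, and let $n=b^9$. Let $f(x)=g(x)+|x|/(2b)$ in Setting I. With probability $1-o(1)$, every member of the GSEMO's population during the first $2^{b^{1/4}}$ iterations has value $O(\log\log b/\sqrt{\log b})\cdot OPT$.*

The added term is modular, so $f$ is monotone and $k$-submodular. We prove the theorem through four lemmas.

Call a population *closed* if it has a member $x_s$ of each size $s=0,\dots,B$ and $G(s):=g(x_s)$ is non-decreasing in $s$. A closed population accepts an offspring $y$ with $|y|\le B$ exactly when $g(y)\ge G(|y|)$.

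For each $x$ with $|x|\le B$, fix a set $R(x)$ of exactly $3b$ positions that contains $\mathrm{supp}(x)$, the switch and the levels. An iteration with parent $x$ is *active* if it flips a position of $R(x)$. An inactive iteration produces a *padded copy* of $x$, in which only spare items are added.

The *idealized run* cancels an active iteration unless the population is closed and exactly one position of $R(x)$ is flipped. Its remaining active iterations are called *rounds*. *Time $i$* is the period between rounds $i$ and $i+1$. Put $H=3b(B+1)$.

In a round, each pair consisting of a size $s$ and a position in $R(x_s)$ is chosen with probability $1/H$. Independently, no spare item outside $R(x_s)$ is added with probability at least $1/e$.

**Lemma 3.** *After a round with offspring $y$, the idealized run returns to a closed population. The new front is $G'(s)=\max\{G(s),g(y)\}$ for $s\ge|y|$, and $G'(s)=G(s)$ for $s<|y|$. With probability $1-O(1/b)$, the real and idealized runs agree until the population has closed after round $b^5$.*

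*Proof.* If $y$ is rejected, nothing changes. Otherwise, all members and their padded copies $z$ satisfy $g(z)\le G'(|z|)$. Call a size $s$ *settled* if a member of size $s$ has $g=G'(s)$. Because of the size bonus, only a solution of the same size and value can replace such a member. So settled sizes stay settled.

The size $|y|$ and all sizes with $G'(s)=G(s)$ are settled. Hence the smallest unsettled size $s$ has $G'(s)=G'(s-1)$. Adding one spare item to the member of size $s-1$ settles it, and this has probability $\Omega(1/b)$ per iteration. Closing therefore takes $O(b^2)$ expected iterations. The same holds initially, with $G'\equiv0$.

An iteration is active with probability at most $3b/n$. An active iteration flips a second position of $R(x)$ with probability $O(b/n)$. So the expected number of cancellations is $O(b^3/n)$ per round, and $O(1/b)$ in $b^5$ rounds. □

Lemmas 4 and 6 concern the idealized run. Define the *clock* of size $s$ at time $i$, together with deadlines and targets for $0\le J\le L$, by
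$$C(s,i)=s\cdot\min\{i/H,1\},\qquad A_J=m_J\gamma^{-4},\qquad\varphi_J=g_0+\beta J-\gamma/8.$$
We track three properties at time $i$.

- **(A)** If a member $x$ has $C(|x|,i)\le A_J$, then it selects at most a $\gamma^3$ fraction of each level $j>J$.
- **(P)** If $C(s,i)\ge A_J/2$, then $G(s)\ge\varphi_J$.
- **(S)** All members are safe.

**Lemma 4.** *With probability $1-o(1)$, property (A) holds at all times.*

*Proof.* Fix $J<j\le L$ and a size $t\le B$. Put $m=m_j$ and $z=\gamma^3m$. We may assume $t>z$. Then $t>A_J$, so the relevant times are $i\le I:=\lfloor A_JH/t\rfloor\le H$.

For every integer $s\ge0$, let $Y(s)$ be the largest number of items of $V_j$ selected by any past or present member of size at most $s$. This is non-decreasing in $s$, and padding does not change it. For $0<\kappa\le1$, put $Z(\kappa)=\sum_{s\ge0}\omega_s$, where $\omega_s=e^{Y(s)-\kappa s}$. Only two kinds of rounds can change $Y$.

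First, the round may add an item of $V_j$ to $x_s$. This has probability at most $m/H$. It raises $Y$ only at sizes above $s$, and to at most $Y(s)+1$. So $Z(\kappa)$ increases by at most
$$(e-1)e^{Y(s)}\sum_{s'>s}e^{-\kappa s'}\le2\omega_s/\kappa .$$

Second, the round may delete an item from $x_s$. This has probability at most $s/H$. It raises only $Y(s-1)$, and to at most $Y(s)$. The total expected increase from deletions is at most
$$\frac1H\sum_{s\ge1}se^{-\kappa(s-1)}\bigl(e^{Y(s)}-e^{Y(s-1)}\bigr)=\frac1H\sum_{s\ge0}\omega_s(se^\kappa-s-1)\le\frac{2\kappa}H\sum_{s\ge0}s\,\omega_s .$$

Writing $Z_i$ for the value at time $i$, we obtain
$$\mathbb E[Z_{i+1}(\kappa)\mid\text{past}]\le\sum_s\omega_s\Bigl(1+\frac{2m}{\kappa H}+\frac{2\kappa s}H\Bigr)\le e^{2m/(\kappa H)}\,Z_i\bigl(\kappa(1-2/H)\bigr).$$

Take $\kappa=z/(3t)$ and iterate backwards from time $I$. The parameter never falls below $\kappa(1-2/H)^H\ge\kappa/10$, and $Z_0(\kappa/10)\le11/\kappa$. Since $A_J\le\gamma^7m$, we have $20mI/(\kappa H)\le60\gamma z\le z/3$. Thus $\mathbb EZ_I(\kappa)\le(11/\kappa)e^{z/3}$, and Markov's inequality gives
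$$\Pr[Y(t)\ge z\text{ at time }I]\le(11/\kappa)\,e^{z/3+\kappa t-z}\le33t\,e^{-z/3}.$$
As $z\ge b^{1/3}$, a union bound over $J$, $j$ and $t$ completes the proof. □

We record a consequence of (4) and (5). Let $J\ge1$, and let $x$ be safe with $g(x)\ge\varphi_{J-1}$. Then $x$ is valid, and its address satisfies $\sum_{j<\sigma}u_j\le\beta(\sigma-J)+5\gamma/4$. Since $\beta>5\gamma/4$ and $\gamma=\delta^2$, it follows that
$$\sigma\ge J\qquad\text{and}\qquad\sum_{j<\sigma}u_j\le\delta/2.\tag{7}$$

**Lemma 5.** *Let $0\le J\le L$. Let $x$ be safe with $g(x)<\varphi_J$, and suppose that it selects at most a $\gamma^3$ fraction of each level $j>J$. If $J\ge1$, suppose also that $g(x)\ge\varphi_{J-1}$. Then there are $p$ switch or level positions and a number $\alpha\ge\gamma/m_J$, with $p\alpha\ge\gamma^2/2$, such that flipping any one of these positions raises $g$ by at least $\alpha$ with probability at least 1/3.*

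*Proof.* A flip of a non-decoy position yields a decoy with probability at least 1/2. A flip of a switch position yields a prescribed new symbol with probability at least 1/3.

Let $J=0$. We take $p=1$ and $\alpha=1/2$. If the switch is incomplete, select a switch item. If it is complete but $x$ is not valid, change a symbol towards $c_1$. Both moves gain at least 1, by Lemma 1. Address 1 is impossible, since it gives $g\ge g_0$. From an address $\sigma\ge2$, move to $\sigma-1$. Level $\sigma-1$ gains at least $1-\gamma^3$, level $\sigma$ loses at most $\gamma$, and no other level loses. The net gain is at least $1-\gamma^3-\gamma-\beta\ge1/2$.

Let $J\ge1$. By (7), and because level $J+1$ is nearly empty if it exists, we have $\sigma\in\{J,J+1\}$.

Suppose first that $u_j\ge\gamma^2$ for some $j<\sigma$. By (7), $\theta(d_j)\le1/2$. By (3), turning any non-decoy position of $V_j$ into a decoy gains at least $1/(2m_j)$. There are at least $\gamma^2m_j$ such positions, and $j\le J$.

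Otherwise, $u_j<\gamma^2$ for all $j<\sigma$. Then $\sigma=J+1$ would give $g(x)\ge g_0+\beta J-2L\gamma^2\ge\varphi_J$, so $\sigma=J$. If $u_J\ge\gamma/2$, at least $\gamma m_J/2$ positions of $V_J$ each offer the gain $\gamma/m_J$. If $u_J<\gamma/2$, advancing the address gains at least
$$(1-\gamma)(\gamma-u_J)-\gamma^2-\Lambda\gamma^3\ge\gamma/4 .$$
Here the last two terms on the left bound the losses on levels $J-1$ and $J+2$. □

**Lemma 6.** *With probability $1-o(1)$, properties (A), (P) and (S) hold at all times.*

*Proof.* All three hold at time 0. We first show that if they hold at time $i$, then (S) holds at time $i+1$. Padding preserves safety, so consider an accepted offspring $y$ of $x_s$ in round $i+1$.

Let $J$ be the least index with $C(s,i)\le A_J$, or $J=L$ if there is none. By (A), $y$ has $\sum_{j>J}a_j\le2L\gamma^3\le\gamma^2$. If $J=0$, this makes $y$ safe.

If $J\ge1$, then $C(s-1,i)\ge A_{J-1}/2$. By (P), both $x_s$ and $y$ have $g\ge\varphi_{J-1}$. So $x_s$ has an address $\sigma$ satisfying (7). Since $x_s$ is safe, $y$ has $\sum_ja_j\le6$, and (4) shows that $y$ is valid. At most one switch symbol has changed, so the address $\sigma'$ of $y$ satisfies $|\sigma'-\sigma|\le1$.

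Every level $j\le\sigma'-2$ has $j<\sigma$, so (7) gives $a_j\le\delta/2+1/m_j\le\delta$ in $y$. Every level $j\ge\sigma'+2$ has $j>J$. Hence $y$ is safe.

It remains to bound the probability that (P) is the first property to fail. Fix $J$ and $s$ with $A_J/2\le s\le B$. Since $G(s)$ never decreases, (P) can first fail for this pair only at time $I=\lceil A_JH/(2s)\rceil$.

Consider times $i$ with $I/2\le i<I$, and stop if one of the properties fails or $G(s)\ge\varphi_J$. Put $s_0=\lceil s/2\rceil$. For $s_0\le t\le s$, the clock $C(t,i)$ lies in $[A_J/8,A_J]$, and $A_J/8\ge A_{J-1}$ when $J\ge1$. So before we stop, Lemma 5 applies to every such $x_t$.

Let $\xi=8\Gamma/s$, and define the potential
$$\Phi=\max_{s_0\le t\le s}\bigl(G(t)-\xi(t-s_0)\bigr).$$
It never decreases. It stays in $[0,\Gamma]$ up to and including the stopping time, because (S) is preserved. A maximizing size $t^*$ satisfies $t^*\le s_0+s/8$. Put
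$$w=\Bigl\lfloor\frac{\gamma}{2\xi m_J}\Bigr\rfloor .$$
As $s\ge A_J/2$, we have $w\ge\gamma s/(32\Gamma m_J)\ge1$. Also $t^*+w\le s$.

Take $t\in\{t^*,\dots,t^*+w-1\}$. An improving flip of $x_t$ from Lemma 5, with no extra spare item added, makes $G(t+1)\ge G(t^*)+\alpha$. This raises $\Phi$ by at least $\alpha-\xi w\ge\alpha/2$. Summing over these $w$ sizes, the expected increase of $\Phi$ in one round is at least $w\gamma^2/(12eH)$.

By additive drift [16], from any state the expected number of further rounds before we stop or reach time $I$ is at most
$$T=\frac{12e\,\Gamma H}{w\gamma^2}=O\Bigl(\frac{\Gamma^2m_JH}{\gamma^3s}\Bigr).$$
Now $I/T=\Omega(1/(\Gamma^2\gamma))\ge\ln^2b$, since $1/\gamma=4^L$ while $\Gamma$ and $\ln b$ are polynomial in $L$. Applying Markov's inequality to successive blocks of $\lceil2T\rceil$ rounds, the probability that (P) fails first at this pair is $2^{-\Omega(\ln^2b)}$. A union bound over $J$ and $s$, together with Lemma 4, proves the lemma. □

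*Proof of Theorem 5.* While (S) holds, $G\le W$. Initially $G(0)=W(0)$. Suppose that $G(t)=W(t)$ for some $t<n_0$. Then $x_t$ is a $t$-maximizer.

By Lemma 2, the next two rounds make $G(t+1)=W(t+1)$ with probability at least $(3eH)^{-2}$. The first round changes the address if this is needed, and the second selects the new item. No padded copy of a smaller member can replace $x_t$ in between, because $W(t-1)<W(t)$.

So within $O(n_0H^2)=O(b^{14/3})$ expected rounds, either (S) fails or $G=W$ at all sizes. Apply Markov's inequality and Lemmas 3 and 6. With probability $1-o(1)$, the real GSEMO reaches a closed population with $G=W$, having held only safe solutions.

This population contains no true label, by Lemma 2. An offspring produced by at most $r$ flips is therefore safe. It is accepted only if it is a maximizer, in which case the population stays closed, with $G=W$ and no true label. A mutation flips more than $r$ positions with probability at most $1/(r+1)!$. So with probability $1-o(1)$, this does not happen in $2^r$ iterations.

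Throughout, every member has $f\le\Gamma+1$, while $OPT\ge L^2/2$. The ratio is $O(q/L)=O(\log\log b/\sqrt{\log b})$. □

## VI. Discussion

The table summarizes the worst-case ratios reachable in polynomial time from the empty solution.

| Algorithm | Guarantee for all $k$ | Upper bound |
|---|---|---|
| (1+1)-EA | $\Omega(1/\log b)$ | $O(1/\log b)$ for $k\ge b^3$ |
| GSEMO | $\Omega(\log\log b/\log b)$ | $O(\log\log b/\log b)$ for $k\ge b^{19}$; $O(\log\log b/\sqrt{\log b})$ for all $k\ge2$ |
| Greedy [1], MOMS [7] | $1/2$ | $k/(2k-1)$ for any value-oracle algorithm and fixed $k\ge2$ [3] |

For $k=1$, the GSEMO achieves $1-1/e$ [4], so one additional label is enough to destroy the constant guarantee. The reason is that a selected item now prevents the use of its other labels. The greedy analysis pays for each such conflict using the prefix that was present when the item was chosen. A Pareto archive need not keep those prefixes. In Example 1, it replaces them by better solutions with other addresses.

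The results have limits. The upper bounds are asymptotic, and those for the MOEAs are informative only for very large $b$. The instances are constructed for the proof and do not come from the applications in [7]. Theorem 5 is proved only for the GSEMO, and the extension to other elitist MOEAs requires many labels. We do not analyze random initialization, MOEA/D or non-elitist selection.

## VII. Conclusion

For size-constrained monotone $k$-submodular maximization with any $k\ge2$, the GSEMO started from the empty solution has no constant approximation guarantee in polynomial time. The local search in MOMS is therefore necessary for its guarantee. When $k$ may be polynomially large, the GSEMO's ratio is exactly $\Theta(\log\log b/\log b)$, compared with $\Theta(1/\log b)$ for its single-objective counterpart. For fixed $k$, a gap remains between $\log\log b/\log b$ and $\log\log b/\sqrt{\log b}$, and closing it is left open.

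## References

[1] N. Ohsaka and Y. Yoshida, "Monotone k-submodular function maximization with size constraints," in *NIPS*, 2015, pp. 694–702.

[2] S. Iwata, S. Tanigawa, and Y. Yoshida, "Improved approximation algorithms for k-submodular function maximization," in *SODA*, 2016, pp. 404–413.

[3] S. Chen, "A tight oracle threshold for k-submodular maximization," arXiv:2610.26677, 2026.

[4] T. Friedrich and F. Neumann, "Maximizing submodular functions under matroid constraints by evolutionary algorithms," *Evolutionary Computation*, vol. 23, no. 4, 2015.

[5] C. Qian, Y. Yu, K. Tang, X. Yao, and Z.-H. Zhou, "Maximizing submodular or monotone approximately submodular functions by multi-objective evolutionary algorithms," *Artificial Intelligence*, vol. 275, 2019.

[6] C. Qian, D.-X. Liu, C. Feng, and K. Tang, "Multi-objective evolutionary algorithms are generally good: Maximizing monotone submodular functions over sequences," arXiv:2104.09884, 2021.

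[7] C. Qian, J.-C. Shi, K. Tang, and Z.-H. Zhou, "Constrained monotone k-submodular function maximization using multi-objective evolutionary algorithms with theoretical guarantee," *IEEE Transactions on Evolutionary Computation*, vol. 22, no. 4, 2018.

[8] P. J. Gerrish and R. E. Lenski, "The fate of competing beneficial mutations in an asexual population," *Genetica*, vol. 102/103, 1998.

[9] D. Aldous and P. Diaconis, "Hammersley's interacting particle process and longest increasing subsequences," *Probability Theory and Related Fields*, vol. 103, 1995.

[10] W. H. Kautz, "Unit-distance error-checking codes," *IRE Transactions on Electronic Computers*, vol. EC-7, 1958.

[11] J. Horn, D. E. Goldberg, and K. Deb, "Long path problems," in *PPSN III*, 1994.

[12] J. Ward and S. Živný, "Maximizing k-submodular functions and beyond," *ACM Transactions on Algorithms*, vol. 12, no. 4, 2016.

[13] K. Deb, A. Pratap, S. Agarwal, and T. Meyarivan, "A fast and elitist multiobjective genetic algorithm: NSGA-II," *IEEE Transactions on Evolutionary Computation*, vol. 6, no. 2, 2002.

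[14] W. Zheng and B. Doerr, "Mathematical runtime analysis for the non-dominated sorting genetic algorithm II (NSGA-II)," *Artificial Intelligence*, vol. 325, 2023.

[15] L. Huang, B. Wang, and H. Zhou, "On optimal approximations for k-submodular maximization via multilinear extension," arXiv:2107.07103, 2021.

[16] J. He and X. Yao, "Drift analysis and average time complexity of evolutionary algorithms," *Artificial Intelligence*, vol. 127, no. 1, 2001.
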